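# The training error of stochastic ADMM after a single pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic alternating direction method of multipliers (SADMM) is analyzed on the population objective, where $O(1/k)$ is optimal for strongly convex losses. Experiments often report something else: the training objective after one pass over the $k$ samples. We determine how small its error can be made. For smooth strongly convex losses with nonsmooth regularizers, we give an SADMM that uses one gradient per sample and at most $k$ ADMM sweeps, and reaches training error $O(\log^2k/k^2)$. No method with one gradient per sample has a better rate. Two features of existing SADMM methods each rule this rate out: (i) taking gradients only inside the constraint set costs $\Omega(1/k)$; (ii) performing one sweep per sample limits zero-respecting methods to $k^{-4/3}$ up to logarithms, a rate we also attain.

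## 1. Introduction

Consider the linearly constrained stochastic program

$$\min\ \big(f(x):=\mathbb E[F(x,\xi)]\big)+h(y)\quad\text{s.t.}\quad r(x,y):=Ax+By-b=0,\ \ x\in\mathcal X,\ y\in\mathcal Y,\tag{1}$$

where $h$, $\mathcal X$ and $\mathcal Y$ are closed and convex. Azadi & Sra (2014) give an SADMM that solves (1) at the minimax rate $O(1/k)$ when $f$ is strongly convex.

In their graph-guided fused lasso experiment, they stop every method after a single pass and plot the *training* objective. This is (1) with $f$ replaced by $\hat f:=\frac1k\sum_{j=1}^kF(\cdot,\xi_j)$, where the $\xi_j$ are i.i.d. If $(\hat x,\hat y)$ solves the training problem, the training version of their error measure is

$$\mathrm{Err}(x,y):=\hat f(x)+h(y)-\hat f(\hat x)-h(\hat y)+\rho\|r(x,y)\|.\tag{2}$$

The statistical lower bound $\Omega(1/k)$ does not apply to (2), since after one pass the method has touched every term of $\hat f$. So we ask: *how small can the training error be after one pass?*

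A *one-pass method* chooses points $q_1,\dots,q_k$ adaptively, possibly at random, and receives $\nabla F(q_j,\xi_j)$. It has no other access to $F$. It returns a pair in $\mathcal X\times\mathcal Y$.

**Contributions.**

- We give an SADMM (Alg. 2) with training error $O(\log^2k/k^2)$. It uses no more gradients or sweeps than $k$ steps of ordinary SADMM. The bound is dimension-free and needs no smoothness or nondegeneracy of $h$.
- We prove a matching lower bound for all one-pass methods (Thm. 6). For $\mathbb E\|x-\hat x\|^2$, the leading terms agree up to an absolute constant.
- We show that two departures from ordinary SADMM are needed. Gradients must be taken outside $\mathcal X$ (Thm. 7). For zero-respecting methods, the sweeps cannot be spread evenly over the samples: with one sweep per sample the optimal exponent is $4/3$ (Cor. 5, Thm. 8).

## 2. Background

An ADMM *sweep* minimizes an augmented Lagrangian over each block in turn and then updates the multiplier. The methods of Ouyang et al. (2013), Suzuki (2013) and Azadi & Sra (2014) linearize the loss at a point of $\mathcal X$ using a fresh sample, and then perform one sweep. Variance-reduced ADMM (Zhong & Kwok, 2014) does target the training objective, but it revisits samples.

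The one-pass training error has been studied for SGD. It can stay of constant order for nonsmooth convex losses (Koren et al., 2022; Vansover-Hager et al., 2025). For strongly convex finite sums and constant steps it is $\Omega(1/k)$ (Safran & Shamir, 2020).

The closest positive results match the *risk* of $\hat x$ in one pass (Frostig et al., 2015; Jiang & Pananjady, 2026). For smooth unconstrained problems, averaged SGD attains the optimal mean squared error with remainder $O(k^{-7/6})$ (Moulines & Bach, 2011), later improved to $O(k^{-5/4})$ (Gadat & Panloup, 2023). ROOT-SGD has remainder $O(k^{-3/2})$ but uses two gradients per sample (Li et al., 2022). For constrained and nonsmooth problems, Duchi & Ruan (2021) and Davis et al. (2024) prove asymptotic optimality under nondegeneracy conditions.

Our bound gives, by the triangle inequality,

$$\mathbb E\|x-x^*\|^2=\mathbb E\|\hat x-x^*\|^2+O(k^{-3/2}\log k),$$

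where $x^*$ solves (1). This needs one gradient per sample and allows nonsmooth regularizers.

The accelerated method of Azadi & Sra keeps a sequence $z_t$ and its running average $x_t$. It computes $z_t$ by ADMM and takes gradients near $x_t$. We exchange these roles: ADMM computes the average, and gradients are taken at the points that have this average. Such extrapolated queries are the *implicit gradient transport* of Arnold et al. (2019), who analyzed it for unconstrained quadratics with a common Hessian; see also Cutkosky & Mehta (2020). What we add is a bound on the total spread of the queries that survives an inexact nonsmooth proximal step, and a batch schedule that makes this spread logarithmic.

## 3. SADMM for the training objective

Put $\eta:=1/(2L)$. We make three assumptions.

1. **Losses.** Each $F(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth on the whole space, and $\nabla^2f$ is $M$-Lipschitz.
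2. **Noise.** The vector $\delta(\xi):=\nabla F(x^*,\xi)-\nabla f(x^*)$ satisfies $\mathbb E\|\delta(\xi)\|^4\le\sigma^4$.
3. **Multipliers.** The ADMM subproblems are solvable. For every $v$, problem (1) with $f$ replaced by $\phi_v(x):=\frac1{2\eta}\|x-v\|^2$ has a saddle point $(P(v),y_v,\lambda_v)$ with $\|\lambda_v\|\le\rho$.

Assumption 3 holds if $B=-I$, $\mathcal Y$ is the whole space, and $h$ is finite with subgradients of norm at most $\rho$ on $A\mathcal X-b$. Thus the assumptions cover fused and overlapping group lasso penalties with ridge-regularized squared or logistic loss on bounded data.

Let $R:=\|x_0-x^*\|$, and take $A\ne0$. The letters $C,c$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. The constants in $O(\cdot)$, and the meaning of "large $k$", depend only on $\mu,L,M,\sigma,\rho\|A\|$ and $R$. All proofs are in the supplement.

### 3.1. The sweeps

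Alg. 1 approximates $P(v)$. Its growing penalty is a known device for strongly convex problems (Chambolle & Pock, 2011; Xu, 2017).

> **Algorithm 1: $\mathrm{Sweep}(v,m)$**
>
> Set $x^0=\Pi_{\mathcal X}(v)$, $\lambda^0=0$ and $\beta=1/(3\eta\|A\|^2)$. For $i=1,\dots,m$:
>
> 1. $y^i\leftarrow\operatorname{argmin}_{y\in\mathcal Y}\ h(y)-\langle\lambda^{i-1},By\rangle+\frac{i\beta}2\|r(x^{i-1},y)\|^2$
> 2. $x^i\leftarrow\operatorname{argmin}_{x\in\mathcal X}\ \phi_v(x)-\langle\lambda^{i-1},Ax\rangle+\frac{i\beta}2\|r(x,y^i)\|^2$
> 3. $\lambda^i\leftarrow\lambda^{i-1}-i\beta\,r(x^i,y^i)$
>
> Return $\frac2{m(m+1)}\sum_i i\,(x^i,y^i)$.

**Lemma 1.** *Let $\varepsilon=3\eta\rho\|A\|/m$. The output $(x,y)$ of Alg. 1 satisfies $\|x-P(v)\|\le\varepsilon$ and*

$$\phi_v(x)+h(y)+\rho\|r(x,y)\|\le\phi_v(P(v))+h(y_v)+\varepsilon^2/(2\eta).$$

### 3.2. The pass

We split the samples into batches of sizes $n_0,\dots,n_T$, which first grow and then shrink geometrically. A parameter $\ell\ge1$ sets the size at which they stop shrinking. Let

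$$\alpha=\eta\mu,\quad p=\lceil96/\alpha\rceil,\quad\omega=1+1/p,\quad n_0=3p^2,\quad s_t=\min\{\omega^{t-1},\ \ell\,\omega^{T-t}\}.$$

Take the largest $T$ with $p\sum_{t=1}^Ts_t\le k-n_0$, and choose $a\ge p$ with $a\sum_ts_t=k-n_0$. Round each $as_t$ up or down to an integer $n_t$, preserving the sum. Put $N_t=n_0+\dots+n_t$ and $\gamma_t=n_t/N_t$, so that $N_T=k$ and $\gamma_0=1$.

> **Algorithm 2: One-pass SADMM**
>
> Input: $x_0$ and sweep counts $m_1,\dots,m_T$. Set $x_1=x_0$. For $t=0,\dots,T$:
>
> 1. Define $z_t$ by $x_t=(1-\gamma_t)x_{t-1}+\gamma_tz_t$.
> 2. Let $g_t$ be the mean of $\nabla F(z_t,\xi_j)$ over batch $t$.
> 3. $v_t\leftarrow(1-\gamma_t)v_{t-1}+\gamma_t(z_t-\eta g_t)$
> 4. If $t\ge1$: $(x_{t+1},y_{t+1})\leftarrow\mathrm{Sweep}(v_{t-1},m_t)$
>
> Return $(x_{T+1},y_{T+1})$.

Line 4 uses $v_{t-1}$, so it can run while batch $t$ is being read. The choice $m_t=n_t$ therefore gives at most one sweep per sample.

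Since $x_T$ is the mean of the query points, the mean of all observed gradients approximates $\nabla\hat f(x_T)$. The error is controlled by the spread $S$ of the queries. A second quantity $\Gamma$ measures the inexactness of the sweeps:

$$S:=\sum_{t=0}^Tn_t\|z_t-x^*\|^2,\qquad\Gamma:=\sum_{t=1}^T\frac{N_t^2}{n_tm_t^2}.$$

The key lemma shows that $S$ is only logarithmic, although Line 1 extrapolates by factors of order up to $k$.

**Lemma 2.** *For large $k$, $\ (\mathbb ES^2)^{1/2}\le C\sigma^2\mu^{-2}\log k+O(1+\Gamma)$.*

To compare with $\hat x$, let $\bar\delta=\frac1k\sum_j\delta(\xi_j)$, and let $\tilde x$ solve (1) with $f$ replaced by $f+\langle\bar\delta,\cdot\rangle$. The next lemma adapts a second-moment argument of Feldman & Vondrák (2018).

**Lemma 3.** $\mathbb E\|\nabla\hat f(\tilde x)-\nabla f(\tilde x)-\bar\delta\|^2\lesssim L^2\sigma^2/(\mu k)^2$.

**Theorem 4.** *Suppose $\Gamma=O(1)$. For large $k$, the output $(x,y)$ of Alg. 2 satisfies*

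$$\mathbb E\|x-\hat x\|^2+\frac1L\,\mathbb E\,\mathrm{Err}(x,y)\le C\,\frac{M^2\sigma^4}{\mu^6}\,\frac{\log^2k}{k^2}+O\Big(\frac{\ell\log k}{k^2}\Big).$$

**Corollary 5.** *Each of the following choices uses at most $k$ sweeps and has $\Gamma=O(1)$.*

*(a) With $\ell=1$ and $m_t=\big\lfloor k\,n_t^{-1/4}/\sum_{s=1}^Tn_s^{-1/4}\big\rfloor$, we have $\mathbb E\,\mathrm{Err}=O(\log^2k/k^2)$.*

*(b) With $\ell=k^{2/3}$ and $m_t=n_t$, we have $\mathbb E\,\mathrm{Err}=O(k^{-4/3}\log k)$.*

## 4. Lower bounds

The instances below satisfy Assumptions 1–3. They may depend on $k$, but their constants do not. We always have $\mathrm{Err}(x,y)\ge\frac\mu2\|x-\hat x\|^2$ (see §A), so lower bounds on distance carry over to (2).

### 4.1. Arbitrary one-pass methods

**Theorem 6.** *Fix $\mu,M,\sigma>0$ and $L\ge3\mu$. For large $k$ and every one-pass method, there is an instance with $\mathcal X=\mathbb R$ and $h=0$ on which*

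$$\mathbb E|x-\hat x|^2\ge c\,\frac{M^2\sigma^4}{\mu^6}\,\frac{\log^2k}{k^2}.$$

So both logarithms in Cor. 5(a) are necessary. Informally, a method that does not know $f''$ must steer the mean of its queries to $\hat x$. This steering forces a spread of order $\log k$. An unknown $f'''$ then turns the spread into an error of order $\log k/k$.

### 4.2. Gradients inside $\mathcal X$

**Theorem 7.** *Let $L\ge3\mu$. For every one-pass method whose queries lie in $\mathcal X$, there is an instance with quadratic losses, $h=0$ and $\mathcal X$ an interval on which $\mathbb E|x-\hat x|^2\ge c\,\sigma^2/(\mu^2k)$.*

This covers both algorithms of Azadi & Sra, proximal SGD and dual averaging, with any stepsizes and any averaging.

### 4.3. One sweep per sample

Take $A=[I;I]$, $B=-I$, $b=0$ and $h(y_1,y_2)=h_1(y_1)+h_2(y_2)$. A sweep then accesses $h$ through one call of its proximity operator.

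Call a method *lockstep* if it accesses $h$ only by making at most one such call, with any parameter, after each sample. Call it *zero-respecting* (Carmon et al., 2020) if a coordinate of $x$, or either copy of it in $y$, is nonzero in a query or in the output only after that coordinate or a copy has been nonzero in an answer. On the instance below, the SADMM methods of §2 and Alg. 2 are zero-respecting when started at zero.

**Theorem 8.** *For large $k$ there is an instance with $\mu=L=1$, $M=0$, $\sigma=2$, $\rho=3$ and $R\le1$ on which every zero-respecting lockstep method has*

$$\mathbb E\,\mathrm{Err}\ge c\,k^{-4/3}/\log^2k.$$

The proof uses chain functions split between two proximity operators, as in Woodworth & Srebro (2016). A single chain gives only $\Omega(1/k^2)$, because the method can work on it throughout the pass. We use many chains and let the last $k^{2/3}\log k$ or so samples decide which one matters. On the same instance, Thm. 4 gives $O(\log k/k^2)$ once the $k$ sweeps are rescheduled as in Cor. 5(a).

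## 5. Conclusions and future work

The optimal training error after one pass is $\Theta(\log^2k/k^2)$, and variable splitting does not worsen this rate if the sweeps are suitably scheduled. Our results are theoretical. The method needs $k$ in advance, and we have not tuned its constants. Three questions remain open:

- Close the logarithmic gap between Cor. 5(b) and Thm. 8, and remove the zero-respecting restriction.
- Decide whether the bound $O(\log k/k^2)$ for $M=0$ is tight.
- Close the factor $L/\mu$ between the leading constants of our upper and lower bounds on $\mathrm{Err}$.

---

# Supplement

## A. Proofs for Section 3

Let $\psi(x)=\inf\{h(y):y\in\mathcal Y,\ r(x,y)=0\}$ on $\mathcal X$, and $\psi=+\infty$ elsewhere. The saddle point in Assumption 3 gives, for all $x\in\mathcal X$ and $y\in\mathcal Y$,

$$h(y)+\rho\|r(x,y)\|\ge h(y_v)+\eta^{-1}\langle v-P(v),\,x-P(v)\rangle.\tag{3}$$

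Hence $(v-P(v))/\eta\in\partial\psi(P(v))$, and $P$ is nonexpansive. The points $x^*,\hat x,\tilde x$ are the fixed points of the corresponding proximal gradient contractions. In particular, $x^*=P(v^*)$ for $v^*:=x^*-\eta\nabla f(x^*)$. Taking $v=\hat x-\eta\nabla\hat f(\hat x)$ in (3) gives $\mathrm{Err}(x,y)\ge\frac\mu2\|x-\hat x\|^2$.

We write $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$.

### Proof of Lemma 1

Write $x^\circ=P(v)$, $r^i=r(x^i,y^i)$ and $d_i=A(x^i-x^\circ)$, so that $B(y^i-y_v)=r^i-d_i$. Optimality in the two subproblems gives

$$h(y^i)-h(y_v)\le\langle\lambda^i+i\beta(d_i-d_{i-1}),\,r^i-d_i\rangle,$$

$$\phi_v(x^i)-\phi_v(x^\circ)+\tfrac1{2\eta}\|x^i-x^\circ\|^2\le\langle\lambda^i,d_i\rangle.$$

For $\|\lambda\|\le\rho$, put $G_i=\phi_v(x^i)+h(y^i)-\phi_v(x^\circ)-h(y_v)-\langle\lambda,r^i\rangle$. Add the two inequalities, expand the inner products, and drop the term $-\frac{i\beta}2\|r^i-d_i+d_{i-1}\|^2$. This gives

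$$G_i+\frac{\|x^i-x^\circ\|^2}{2\eta}\le\frac{\|\lambda^{i-1}-\lambda\|^2-\|\lambda^i-\lambda\|^2}{2i\beta}+\frac{i\beta}2\big(\|d_{i-1}\|^2-\|d_i\|^2\big).$$

Multiply by $i$ and sum. Since $(2i+1)\beta\|d_i\|^2\le i\|x^i-x^\circ\|^2/\eta$ for $i\ge1$, we obtain

$$\sum_iiG_i\le\frac{\rho^2}{2\beta}+\frac\beta2\|d_0\|^2\le\frac53\eta\rho^2\|A\|^2.$$

The last step uses $x^\circ=\Pi_{\mathcal X}(v+\eta A^T\lambda_v)$, which gives $\|x^0-x^\circ\|\le\eta\rho\|A\|$.

Jensen's inequality and maximization over $\lambda$ prove the objective bound. By (3), the excess objective is at least $\|x-x^\circ\|^2/(2\eta)$, which proves the distance bound. ∎

### The schedule

For large $k$ we have $T\ge3$. We claim that

$$N_t\le e^{4/p}N_{t-1}\ \ (1\le t\le T),\qquad n_t\le e^{4/p}n_{t+1}\ \ (1\le t<T),\qquad\alpha T\lesssim\log k.\tag{4}$$

Increasing $T$ by one changes $\sum_ts_t$ to at most $1+\omega\sum_ts_t\le3\sum_ts_t$. By maximality of $T$, therefore, $a\le3p$. In particular $n_{T-1},n_T=O(\ell)$.

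Rounding changes $as_t\ge p$ by a factor in $[1-1/p,1+1/p]$, and consecutive $s_t$ differ by a factor of at most $\omega$. This gives the second claim.

Next, $s_{u+1}-s_u\le s_u/p$ and $as_1\le n_0/p$, so

$$as_t\le\frac1p\Big(n_0+\sum_{1\le u<t}as_u\Big)\le\frac{2N_{t-1}}p.$$

Thus $n_t\le4N_{t-1}/p$, which gives the first claim. The third follows from $\omega^{\lfloor(T-1)/2\rfloor}\le k$.

### Proof of Lemma 2

Let $\varepsilon_t=3\eta\rho\|A\|/m_t$ and $c_t=N_tN_{t-1}/n_t$. Let $\delta_t$ be the mean of $\delta(\xi_j)$ over batch $t$, and put

$$W=\sum_{t=0}^Tn_t\|z_t-\eta g_t-v^*\|^2.$$

We bound $S$ in terms of $W$, and then $W$ in terms of $S$.

*Step 1.* For vectors $u_s$ with weights $n_s$ and running weighted means $\bar u_s$, the usual update formula for a variance gives

$$\sum_{s=0}^tn_s\|u_s-u\|^2=N_t\|\bar u_t-u\|^2+\sum_{s=1}^tc_s\|\bar u_s-\bar u_{s-1}\|^2.\tag{5}$$

The running means of $z_t$ are $x_t$, and those of $z_t-\eta g_t$ are $v_t$. By Lemma 1 and nonexpansiveness of $P$,

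$$\|x_s-x_{s-1}\|\le\|v_{s-2}-v_{s-3}\|+\varepsilon_{s-1}+\varepsilon_{s-2}\quad(s\ge3),$$

$$\|x_T-x^*\|\le\|v_{T-2}-v^*\|+\varepsilon_{T-1}.$$

By (4), $c_s\le e^{\alpha/4}c_{s-2}$ and $N_T\le e^{\alpha/4}N_{T-2}$. Expand $S$ by (5), use $(u+u')^2\le(1+\alpha/4)u^2+(1+4/\alpha)u'^2$, and apply (5) again at time $T-2$. This yields

$$S\le e^{\alpha/2}W+Z,\tag{6}$$

where

$$Z:=c_2\|x_2-x_1\|^2+\Big(1+\frac4\alpha\Big)\Big[k\varepsilon_{T-1}^2+\sum_{s=3}^Tc_s(\varepsilon_{s-1}+\varepsilon_{s-2})^2\Big].$$

The bracket is $O(\Gamma)$ by (4). Also $c_2=O(1)$ and $\|x_2-x_1\|\le2R+\eta\|\delta_0\|+\varepsilon_1$. Hence $\|Z\|_{L^2}=O(1+\Gamma)$.

*Step 2.* Write $u=z_t-x^*$ and $g_t=\nabla f(x^*)+\delta_t+G$. Here $G$ is the difference between the batch gradients at $z_t$ and at $x^*$. Thus $\|G\|^2\le L\langle G,u\rangle$ and $\langle G,u\rangle\ge\mu\|u\|^2$. Since $2\eta L=1$,

$$\|u-\eta(G+\delta_t)\|^2\le(1-\alpha)\|u\|^2-2\eta\langle\delta_t,u\rangle+2\eta^2\|\delta_t\|^2.$$

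Put $Q=\sum_tn_t\langle\delta_t,z_t-x^*\rangle$ and $V=\sum_tn_t\|\delta_t\|^2$. Summing gives

$$W\le(1-\alpha)S-2\eta Q+2\eta^2V.\tag{7}$$

*Step 3.* Since $\alpha\le1/2$, we have $e^{\alpha/2}(1-\alpha)\le1-\alpha/3$. Therefore (6) and (7) give

$$S\le9|Q|/\mu+9\alpha V/\mu^2+3Z/\alpha.$$

By induction on $t$, all the points $x_t,z_t,v_t$ have finite fourth moments. The point $z_t$ is determined before batch $t$, so $Q$ is a sum of martingale differences and $\mathbb EQ^2\le\sigma^2\mathbb ES$. Also $\mathbb E(n_t\|\delta_t\|^2)^2\le3\sigma^4$, so $\|V\|_{L^2}\le\sqrt3\sigma^2(T+1)$. Using (4),

$$\|S\|_{L^2}\le\frac{9\sigma}\mu\|S\|_{L^2}^{1/2}+C\frac{\sigma^2}{\mu^2}\log k+O(1+\Gamma).$$

Young's inequality completes the proof. ∎

Taking expectations in (7) also gives $\mathbb EW=O(\log k+\Gamma)$.

### Proof of Lemma 3

Let $D_j(x)=\nabla F(x,\xi_j)-\nabla f(x)-\delta(\xi_j)$ and $\bar D=\frac1k\sum_jD_j$, so that $\nabla\hat f=\nabla f+\bar\delta+\bar D$. Each $D_j$ is $2L$-Lipschitz, vanishes at $x^*$, and has mean zero at every fixed $x$. By strong convexity, $\tilde x$ is a $(1/\mu)$-Lipschitz function of $\bar\delta$, equal to $x^*$ at zero.

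Define $\tilde x^{j}$ and $\tilde x^{ij}$ by replacing the indicated terms of $\bar\delta$ by zero, and put $K=2L\sigma/\mu$. Then

$$\Big\|\sum_j\big(D_j(\tilde x)-D_j(\tilde x^j)\big)\Big\|_{L^2}\le K,\qquad\mathbb E\|D_j(\tilde x^j)\|^2\le K^2/k.$$

For $i\ne j$, integrating over $\xi_j$ or over $\xi_i$ alone shows that

$$\mathbb E\langle D_i(\tilde x^i),D_j(\tilde x^j)\rangle=\mathbb E\big\langle D_i(\tilde x^i)-D_i(\tilde x^{ij}),\ D_j(\tilde x^j)-D_j(\tilde x^{ij})\big\rangle\le K^2/k^2.$$

Hence $\|k\bar D(\tilde x)\|_{L^2}\le(1+\sqrt2)K$. ∎

### Proof of Theorem 4

Call a random vector *small* if its $L^2$ norm is $O(\sqrt{\ell\log k}/k)$. Put $x^+=P(v_{T-1})$ and $\zeta=(v_{T-1}-x^+)/\eta\in\partial\psi(x^+)$.

Let $t\in\{T-1,T\}$. By (5), $c_t\|v_t-v_{t-1}\|^2\le W$, and $1/c_t=O(\ell/k^2)$. Also $m_t^{-2}\le\Gamma n_t/N_t^2=O(\ell/k^2)$. So $v_t-v_{t-1}$ and $\varepsilon_t$ are small. By Lemma 1, so are $x_T-x^+$ and $x-x^+$.

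Let $\bar g=\frac1k\sum_tn_tg_t=(x_T-v_T)/\eta$, and let $q_j$ be the point at which sample $j$ was queried. Then

$$\bar g-\nabla f(x_T)-\bar\delta=\frac1k\sum_tn_t\big(\nabla f(z_t)-\nabla f(x_T)\big)+\frac1k\sum_jD_j(q_j).$$

Expand the first term on the right around $x_T$. The linear parts cancel, because $x_T$ is the weighted mean of the $z_t$. So this term has norm at most $MS/(2k)$. The second term is a martingale with second moment at most $4L^2\mathbb ES/k^2$, so it is small.

Now $\bar g+\zeta=(x_T-x^++v_{T-1}-v_T)/\eta$ is small as well. By Lemma 2, the residual $e:=\nabla f(x^+)+\bar\delta+\zeta$ therefore satisfies

$$\|e\|_{L^2}\le\mu\Delta,\qquad\Delta:=C\frac{M\sigma^2\log k}{\mu^3k}+O\Big(\frac{\sqrt{\ell\log k}}k\Big).$$

Take the constant in $O(\cdot)$ large enough to cover all the small terms. Strong monotonicity gives

$$\|x^+-\tilde x\|\le\|e\|/\mu,\qquad\|\tilde x-\hat x\|\le\|\bar D(\tilde x)\|/\mu.$$

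With Lemma 3, both $\|x-\tilde x\|_{L^2}$ and $\|x-\hat x\|_{L^2}$ are $\lesssim\Delta$. This is the distance bound.

For the objective, Lemma 1 and convexity of $\phi_{v_{T-1}}$ give

$$h(y)+\rho\|r(x,y)\|\le\psi(x^+)+\langle\zeta,x-x^+\rangle+\frac{\varepsilon_T^2}{2\eta}\le h(\hat y)+\langle\zeta,x-\hat x\rangle+\frac{\varepsilon_T^2}{2\eta}.$$

Thus $\mathrm{Err}(x,y)\le\langle\nabla\hat f(x)+\zeta,\,x-\hat x\rangle+L\varepsilon_T^2$. Finally,

$$\|\nabla\hat f(x)+\zeta\|\le\|e\|+L\varepsilon_T+\|\bar D(\tilde x)\|+2L\|x-\tilde x\|,$$

and the right side has $L^2$ norm $\lesssim L\Delta$. Cauchy–Schwarz gives $\mathbb E\,\mathrm{Err}\lesssim L\Delta^2$. ∎

### Proof of Corollary 5

In both cases $\sum_tm_t\le k$ by construction, and $n_t\ge s_t$.

In (a), summing two geometric series gives $\sum_tn_t^{-1/4}=O(1)$. Hence $1/m_t=O(n_t^{1/4}/k)$ for large $k$, and $\Gamma=O(\sum_tn_t^{-1/2})=O(1)$.

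In (b), the bounds $N_t=O(\omega^t)$ and $N_t\le k$ give

$$N_t^2/n_t^3=O\big(\omega^{-t}+k^2\ell^{-3}\omega^{-3(T-t)}\big),$$

so again $\Gamma=O(1)$. Now apply Thm. 4. ∎

## B. Proofs for Section 4

For Theorems 6 and 7, rescale $x$ and $F$ so that $\mu=1/2$ and $\sigma=2$. Both statements are invariant under such rescaling. Take $h=0$, the constraint $x=y$, and

$$F_\theta'(x,\xi)=x+\theta\varphi(x)+\xi,\qquad\xi\sim N(0,1),\quad|\theta|\le1.$$

Here $\varphi(0)=0$, $|\varphi'|\le1/2$ and $|\varphi''|\le M$. The assumptions hold, with $x^*=x_0=0$.

A *transcript* consists of the method's random seed, its queries $q_j$ and the answers $g_j$. Bars denote means over $j$. Put $\hat x_0=\bar q-\bar g$. Given the transcript and $\theta$, the derivative of the training loss is

$$G_\theta(x)=x-\hat x_0+\theta\Big(\varphi(x)-\frac1k\sum_j\varphi(q_j)\Big).$$

Let $\hat x_\theta$ be its zero, and define

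$$U=\sum_j\varphi(q_j)-k\varphi(\hat x_0),\qquad I=\sum_j\varphi(q_j)^2.$$

Under $\theta=0$ we have $\hat x_0=-\bar\xi$.

**Lemma 9.** *Let $E$ be a set of transcripts on which $\hat x_\theta\in\mathcal X$ for all $|\theta|\le1$. Then the output $x$ satisfies*

$$\sup_\theta\mathbb E_\theta|x-\hat x|^2\gtrsim k^{-2}\,\mathbb E_0\big[1_E\,U^2(1+I)^{-3/2}\big].$$

*Proof.* The likelihood ratio of a transcript under $\theta$ against $0$ is $e^{\theta Y-\theta^2I/2}$, where $Y=\sum_j\varphi(q_j)(g_j-q_j)$. Since $|x-\hat x_\theta|\ge\frac23|G_\theta(x)|$, averaging over $\theta$ bounds the supremum below by

$$\frac29\,\mathbb E_0\Big[1_E\int_{-1}^1e^{\theta Y-\theta^2I/2}\,G_\theta(x)^2\,d\theta\Big].$$

Let $\tau=\pm(1+I)^{-1/2}$, with the sign of $Y$. Between $0$ and $\tau$ the exponential is at least $e^{-1/2}$. The map $\theta\mapsto G_\theta(x)$ is affine, so its square has integral at least $|\tau|\,(G_0(x)^2+G_\tau(x)^2)/6$ over that interval.

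Finally, $G_\tau(x)=(1+\tau s)G_0(x)-\tau U/k$, where $s$ is a difference quotient of $\varphi$ and $|s|\le1/2$. Hence $G_0(x)^2+G_\tau(x)^2\gtrsim\tau^2U^2/k^2$. ∎

The next lemma is a standard change of measure. It bounds the cost of steering a random walk.

**Lemma 10.** *If the $u_j$ are bounded and predictable, then for all $s,w>0$,*

$$\mathbb P\Big(\sum_ju_j^2\le s,\ \Big|\sum_j(u_j+\xi_j)\Big|\le w\Big)\le\big(e^sw/\sqrt k\big)^{1/2}.$$

*Proof.* Call the event $E'$, and let $\Lambda=\exp(-\sum u_j\xi_j-\frac12\sum u_j^2)$. Under the measure with density $\Lambda$, the variables $u_j+\xi_j$ are i.i.d. $N(0,1)$. So $\mathbb E[1_{E'}\Lambda]\le w/\sqrt k$.

On $E'$ we have $\Lambda^{-1}\le e^s\exp(\sum u_j\xi_j-\frac12\sum u_j^2)$, so $\mathbb E[1_{E'}\Lambda^{-1}]\le e^s$. Apply Cauchy–Schwarz. ∎

### Proof of Theorem 6

Let $\nu=1/\log k$ and $\chi(x)=\nu\sin(x/\nu)$. For large $k$, both $\varphi_1=M\nu\chi$ and $\varphi_2=M\chi^2/2$ are admissible choices of $\varphi$. Let $U_i,I_i$ be the corresponding quantities. Put $J=\sum_j\chi(q_j)^2$ and $s=\frac14\log k$. Then $I_1,I_2\le M^2\nu^2J$.

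Under $\theta=0$, with probability $1-o(1)$ uniformly over methods, both of the following hold:

- $k\bar\xi^2\le s/2$.
- Either $J>s$, or $|\sum_j(\chi(q_j)+\xi_j)|>k^{1/8}$. By Lemma 10, this fails with probability at most $k^{-1/16}$.

Assume both, and let $k$ be large enough that $M^2\nu^2s\le1$.

If $J>s$, then $U_2\ge\frac M2(J-k\bar\xi^2)\ge MJ/4$. The function $J^2(1+M^2\nu^2J)^{-3/2}$ is increasing in $J$. Hence $U_2^2(1+I_2)^{-3/2}\gtrsim M^2s^2$.

If $J\le s$, then $I_1\le1$. For large $k$ we have $k|\chi(\bar\xi)-\bar\xi|\le k|\bar\xi|^3/(6\nu^2)\le1$, and so $|U_1|\ge M\nu(k^{1/8}-1)\ge Ms$.

Therefore $\mathbb E_0[U_i^2(1+I_i)^{-3/2}]\gtrsim M^2\log^2k$ for $i=1$ or $i=2$. Apply Lemma 9 with $E$ the set of all transcripts. ∎

### Proof of Theorem 7

Take $\mathcal X=[-k^{-1/2},k^{-1/2}]$, $\varphi(x)=x/4$ and $E=\{|\hat x_0|\le\frac12k^{-1/2}\}$. Since $\bar q\in\mathcal X$, on $E$ we have

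$$\hat x_\theta=\frac{\hat x_0+\theta\bar q/4}{1+\theta/4}\in\mathcal X.$$

Also $\sum_jq_j^2\le1$, so $I\le1$.

Under $\theta=0$ we have $U=\frac14\sum_j(q_j+\xi_j)$ and $\mathbb P(E)>0.38$. Lemma 10 with $s=1$ and $w=\sqrt k/100$ gives $\mathbb P(|U|\le\sqrt k/400)<0.17$. So the expectation in Lemma 9 is $\gtrsim k$. ∎

### Proof of Theorem 8

*The instance.* Let

$$n=\lceil\log_2(4k)\rceil,\qquad m=\lceil16nk^{2/3}\rceil,\qquad\nu=\frac{\sqrt{m/n}}{2k},$$

with $k$ large enough that $m<k$. Take the cubic grid of mesh $\nu$ in $\mathbb R^n$, and move every face of every cell inward by $2/m$. Let $\mathcal Q$ be the finite family of resulting closed cubes that lie in the unit ball. Distinct cubes are at least $4/m$ apart.

The variable is $x=(u,w)$, with $u\in\mathbb R^n$ and one *chain* $w_{Q,0},\dots,w_{Q,m}$ for each $Q\in\mathcal Q$. Let $\mathcal X=\{x:\|u\|\le1\}$, and let $\mathcal Y$ be the whole space. Let $D_{\rm odd}w$ and $D_{\rm even}w$ list the differences $w_{Q,i}-w_{Q,i-1}$ over all $Q$, for odd and even $i$ respectively. Define

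$$F(x,\xi)=\tfrac12\|x\|^2-\langle\xi,u\rangle,\qquad\xi\sim N(0,I_n/n),$$

$$H(x)=\max_{Q\in\mathcal Q}\Big(\frac1{m^2}-\frac12\operatorname{dist}(u,Q)^2-\frac{w_{Q,0}}{\sqrt m}\Big)_+,$$

$$h_1(x)=\tfrac12\|u\|^2+H(x)+\|D_{\rm even}w\|,\qquad h_2(x)=\|D_{\rm odd}w\|.$$

The function $\frac12\|u\|^2+H(x)$ is the maximum of $\frac12\|u\|^2$ and the affine functions

$$\langle q,u\rangle-\tfrac12\|q\|^2+m^{-2}-w_{Q,0}/\sqrt m,\qquad q\in Q\in\mathcal Q.$$

So $h$ is convex. On $A\mathcal X$ its subgradients have squared norm at most $2+2+2<\rho^2$, which verifies Assumption 3. Also $\mathbb E\|\xi\|^4\le3$. The population objective is at least $\frac12\|x\|^2$, and it is at most $m^{-2}$ at zero, so $R\le1$ for $x_0=0$.

*One chain must be finished.* Put $u^\circ=\bar\xi/2$. Up to an additive constant, $\hat f(x)+h(Ax)$ equals

$$\Phi(x)=\|u-u^\circ\|^2+\tfrac12\|w\|^2+H(x)+\|D_{\rm even}w\|+\|D_{\rm odd}w\|.$$

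The subgradient bound gives $\mathrm{Err}(x,y)\ge\Phi(x)-\min_{\mathcal X}\Phi$.

Suppose $u^\circ\in Q\in\mathcal Q$. Take $u=u^\circ$, set every entry of chain $Q$ to $m^{-3/2}$, and set all other chains to zero. At this point $H=0$, so

$$\min_{\mathcal X}\Phi\le\frac{m+1}{2m^3}\le\frac3{4m^2}.$$

Now consider any $x$ with $w_{Q,m}=0$. By Cauchy–Schwarz, the two difference terms sum to at least $|w_{Q,0}|/\sqrt m$. Since $\operatorname{dist}(u,Q)\le\|u-u^\circ\|$, it follows that $\Phi(x)\ge m^{-2}$. Hence

$$u^\circ\in Q\ \text{ and }\ w_{Q,m}=0\quad\Longrightarrow\quad\mathrm{Err}(x,y)\ge\frac1{4m^2}.\tag{8}$$

*Progress of one call.* Each of $h_1,h_2$ links disjoint pairs of adjacent chain entries. If both entries of such a pair are zero in the query, both are zero in the answer. Otherwise, resetting them to zero would strictly lower the proximal objective.

Similarly, suppose $w_{Q,0}=0$ in the query to $h_1$, and the answer has $\operatorname{dist}(u,Q)\ge\sqrt2/m$. Resetting $w_{Q,0}$ to zero does not increase $H$, so the answer has $w_{Q,0}=0$. At most one cube lies within $\sqrt2/m$ of the answer's $u$.

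Call a chain *open* once one of its entries has been nonzero in an answer. We have shown that each call opens at most one new chain, at entry $0$, and advances each open chain by at most one entry. Gradients reveal no new entries, since $\nabla_wF=w$. Thus a chain that is not open after the first $k-m$ samples and their calls has $w_{Q,m}=0$ in the output.

*The relevant chain is usually not open in time.* Condition on the first $k-m$ samples and on the seed. This fixes the at most $k$ open chains. The coordinates of $u^\circ$ are then independent Gaussians with standard deviation $\nu$. Each cube has conditional probability at most $(2\pi)^{-n/2}\le1/(4k)$. So $u^\circ$ lies in the cube of an open chain with probability at most $1/4$.

It remains to check that $u^\circ$ usually lies in some cube. The conditional density of a coordinate is unimodal and bounded by $1/\nu$, so its sum over any translate of $\nu\mathbb Z$ is at most $2/\nu$. The probability that some coordinate lies within $2/m$ of $\nu\mathbb Z$ is therefore at most

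$$\frac{8n}{m\nu}=16k\,(n/m)^{3/2}\le\frac14.$$

Also $\mathbb P(\|u^\circ\|>1/2)\le1/k$, and each cell has diameter less than $1/2$.

So the hypothesis of (8) holds with probability at least $1/2-1/k\ge1/3$. Therefore

$$\mathbb E\,\mathrm{Err}\ge\frac1{12m^2}\gtrsim\frac{k^{-4/3}}{\log^2k}.\qquad∎$$
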